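# The Comparison Cost of Estimating Chatterjee's Correlation Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

The BRACE estimator of Chatterjee's correlation reaches the efficiency bound after sorting both coordinates, which takes order $n\log n$ comparisons. We determine how far this cost can be reduced by adaptive, randomized estimators that see the data only through comparisons.

Suppose that the conditional distribution function is $s$-Hölder on the probability scale, with $1/4<s\le1$. With $bn$ comparisons and fixed $b\ge2$, the asymptotic minimax excess of the $n$-scaled risk over the efficiency bound has exact order $2^{-2sb/(1+s)}$. A multilevel block estimator attains this order and is efficient under any superlinear budget. No linear budget gives efficiency at a dependent law with a positive copula density and finite mutual information.

At $s=1/4$, order $n\log n$ comparisons are necessary and sufficient for the root-$n$ minimax rate. Moreover, every estimator using $o(n\log n)$ comparisons fails to be root-$n$ consistent at some fixed law where BRACE, with a suitable block size, is efficient.

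## 1 Introduction

For a pair $(X,Y)$ with continuous margins, Chatterjee's correlation is
$$
\xi=6\int \operatorname{var}\{\mathbb P(Y\le t\mid X)\}\,dF_Y(t)
$$
(Dette et al., 2013; Chatterjee, 2021). Ngou et al. (2026) estimate it by sorting the sample by $X$, cutting it into blocks of size $K$, and averaging absolute differences of response ranks inside blocks. Under their regularity condition this estimator, BRACE, satisfies
$$
n\operatorname{var}(\widehat\xi_{B,K})=\sigma_{\rm eff}^2+\frac{18\nu}{K-1}+o(1),
$$
where $\sigma_{\rm eff}^2$ is the efficiency bound and $\nu\ge0$ depends on the law. An excess variance of order $1/K$ thus costs two complete sorts and a further $O(n\log K)$ operations.

We ask for the best possible exchange between cost and precision. Cost is the number of queries of the form "is $X_i<X_j$?" or "is $Y_i<Y_j$?". Every rank statistic can be computed from such queries. For $s$-Hölder conditional laws with $1/4<s\le1$, and a budget of $bn$ queries with $b\ge2$ fixed, we prove that
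$$
\inf_{\widehat\xi}\ \sup_P\ \big\{n\,\mathbb E(\widehat\xi-\xi)^2-\sigma_{\rm eff}^2\big\}\ \asymp\ 2^{-2sb/(1+s)}\qquad(n\to\infty).
$$
For $s=1$ and $b=\log_2K$, the right side is $1/K$. So the order of BRACE's excess variance is available from $n\log_2K$ comparisons in total, without either complete sort, and no procedure with that budget achieves a smaller order. At $s=1/4$ the saving disappears: the root-$n$ rate itself requires order $n\log n$ comparisons.

Three lines of earlier work bear on these results. The first concerns precision. Lin and Han (2022) proved asymptotic normality of Chatterjee's statistic under dependence. Lin and Han (2023) and Klein and Rochet (2024) showed the benefit of averaging over several neighbours, for testing and for Sobol indices respectively. Klein et al. (2025) derived the efficient influence function, and Dette and Han (2026) developed efficient cross-fitted estimators. These works place no budget on access to the data.

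The second concerns the Fisher information lost by quantizing each observation (Poor, 1988; Barnes et al., 2020). It does not apply directly, because a comparison involves two observations and makes them conditionally dependent.

The third relates the cost of sorting to the volume of poset polytopes (Stanley, 1986; Kahn and Kim, 1995; Cardinal et al., 2010). We use Stanley's transfer map and Kahn and Kim's entropy-optimal point to reduce comparisons to quantization, at an overhead of $O(n)$ binary digits.

Several other devices are borrowed. Our estimator uses the telescoping sum of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The threshold $1/4$ and the use of random signs are classical for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Superposing perturbations to obtain one bad law follows Ritov and Bickel (1990).

The closest work is Ngou et al. (2026), which gives efficiency with $O(n\log n)$ comparisons. We know of no earlier efficient estimator of $\xi$ that uses $o(n\log n)$ comparisons, and of no earlier lower bound on the number that efficiency requires.

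## 2 Multilevel block estimation

The data are $n$ independent draws from a law $P$ with continuous margins. Write $U=F_X(X)$, $V=F_Y(Y)$ and $G_u(t)=\mathbb P(V\le t\mid U=u)$. Then $\xi=1-3\theta$, where
$$
\theta=\int_0^1\gamma(t)\,dt,\qquad \gamma(t)=2\,\mathbb E[G_U(t)\{1-G_U(t)\}].
$$
The efficient influence function (Klein et al., 2025; Ngou et al., 2026, Proposition 2) can be written as $\psi=-3\phi$, with
$$
\phi(u,v)=2\int_0^1\{1(v\le t)-G_u(t)\}^2dt+\gamma(v)-2\theta. \tag{1}
$$
It is bounded and centred, and $\sigma_{\rm eff}^2=\mathbb E\psi^2$.

A *comparison estimator* draws a random seed and then queries the order of pairs $X_i,X_j$ or $Y_i,Y_j$. Each query, and the final output, is a function of the seed and the earlier answers. Let $\mathcal A_n(b)$ be the set of such estimators that never make more than $bn$ queries.

We first define a coarse version of BRACE. Let $\mathcal I$ and $\mathcal J$ partition the predictor and response axes into intervals, called cells. Among $N$ observations, let $N_I$ be the number with predictor in $I\in\mathcal I$. Let $\bar R_i$ be the midrank of $Y_i$ when responses in the same cell of $\mathcal J$ are treated as tied. Put
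$$
\widehat\theta(N;\mathcal I,\mathcal J)=\frac2{N^2}\sum_{I:\,N_I\ge2}\frac1{N_I-1}\sum_{\substack{i<j\\X_i,X_j\in I}}|\bar R_i-\bar R_j|. \tag{2}
$$
This statistic lies in $[0,1]$ and needs only the cell of each observation.

The partitions come from a small pilot sample. For large $n$, set
$$
\Lambda=\lfloor\log_2(n/\log^8n)\rfloor,\qquad m=2^\Lambda,\qquad r=\lceil\log^2n\rceil .
$$
Sort both coordinates of $mr-1$ observations, and keep every $r$th order statistic as a pivot. For $0\le k\le\Lambda$, the depth-$k$ partition of an axis uses every $2^{\Lambda-k}$th pivot and has $2^k$ cells. Binary search locates a new value at depth $k$ with $k$ comparisons.

Choose integers $k_X,k_Y\ge0$. For $\ell=0,\ldots,\Lambda$, level $\ell$ uses depth $\min(k_X+\ell,\Lambda)$ for $X$ and depth $\min(k_Y+\ell,\Lambda)$ for $Y$. Let $\widehat\theta_\ell(N)$ be (2) at level $\ell$, computed on the first $N$ observations outside the pilot. With $N_0=n-mr+1$ and $N_\ell=\lfloor N_0/(\ell+1)^2\rfloor$, define
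$$
\widehat\xi_{\rm ML}=1-3\Big[\widehat\theta_0(N_0)+\sum_{\ell=1}^{\Lambda}\{\widehat\theta_\ell(N_\ell)-\widehat\theta_{\ell-1}(N_\ell)\}\Big].
$$
The first term uses nearly all the data at low resolution. The corrections remove its bias using smaller samples at higher resolution.

The pilot costs $o(n)$ comparisons, and level $\ell\ge1$ costs at most $2N_\ell$ new ones. Since $2\sum_{\ell\ge1}(\ell+1)^{-2}<1.3$, we have $\widehat\xi_{\rm ML}\in\mathcal A_n(k_X+k_Y+2)$ for all large $n$.

## 3 Fixed-alternative efficiency under a comparison budget

Fix $L>0$. Throughout, $c$ and $C$ denote positive constants that depend at most on $s$ and $L$. Proofs are in the appendix.

**Condition 1 (Smoothness).** The class $\mathcal H_s$ consists of the laws with continuous margins such that
$$
\sup_t|G_u(t)-G_{u'}(t)|\le L|u-u'|^s\quad\text{for all }u,u'.
$$
The larger class $\mathcal N_s$ requires only that $\int_0^{1-h}\|G_{u+h}-G_u\|_2^2\,du\le L^2h^{2s}$ for $0<h<1$.

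The first bound is the sufficient condition used for BRACE. The second also covers every law with $G_u(t)$ monotone in $u$, taking $s=1/2$ and $L=1$.

**Theorem 2 (Efficiency without sorting).** *Let $1/4<s\le1$. Uniformly over $P\in\mathcal N_s$ and $k_X,k_Y\ge0$,*
$$
n\,\mathbb E(\widehat\xi_{\rm ML}-\xi)^2\le\sigma_{\rm eff}^2+C(4^{-sk_X}+4^{-k_Y})+o(1).
$$
*If $k_X,k_Y\to\infty$, however slowly, then uniformly over $\mathcal N_s$,*
$$
\widehat\xi_{\rm ML}-\xi=\frac1n\sum_{i=1}^n\psi(U_i,V_i)+o_{L_2}(n^{-1/2}). \tag{3}
$$

### 3.1 An information bound for comparisons

After a set of comparisons, the observations are conditionally dependent. We restore independence by revealing enough leading binary digits to settle every comparison that was made. The excess variance is exponential in the number of digits per observation, so losing a constant factor in that number would give the wrong exponent. The next result shows that no such factor is lost.

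A *dyadic rectangle* is a product $R=I\times J$ of dyadic subintervals of $(0,1]$. Its depth, $d(R)=-\log_2(|I||J|)$, is the number of digits that specify it. For a density $p$ on the unit square, write $\operatorname{Ent}(p)=\int p\log_2p$. For a copula density, this is the mutual information.

**Proposition 3 (One digit per comparison).** *Consider a deterministic procedure that makes at most $T$ comparisons on $n$ points of the unit square. Up to a null set, its input space has a countable partition into boxes $R_1\times\cdots\times R_n$ of dyadic rectangles, on each of which all answers are constant, with the following property. If the points are independent with any common density $p$, the box containing the sample satisfies*
$$
\mathbb E\sum_{i=1}^nd(R_i)\le T+\{22+4\operatorname{Ent}(p)\}\,n.
$$

It remains to measure how much of $\psi$ is missed at a given average depth. Identify $P$ with the law of $(U,V)$, and define
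$$
D_P(x)=\inf\sum_Rw_RP(R)\operatorname{var}_P(\psi\mid R).
$$
The infimum is over weights $w_R\ge0$ on dyadic rectangles such that
$$
\sum_Rw_R1_R=1\ \text{a.e.},\qquad\sum_Rw_RP(R)\,d(R)\le x. \tag{4}
$$
For small $|\tau|$, let $P_\tau$ be the law with $dP_\tau=(1+\tau\psi)\,dP$.

**Theorem 4 (Information bound under a budget).** *Let $P$ have a copula density $p$ with $\operatorname{Ent}(p)<\infty$. Fix $b>0$, and let $\widehat\xi_n\in\mathcal A_n(b)$.*

*(a) If $\sigma_{\rm eff}^2>0$, $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, then*
$$
\liminf_{n\to\infty}\ \sup_{|\tau|\le\tau_n}n\,\mathbb E_\tau\{\widehat\xi_n-\xi(P_\tau)\}^2\ \ge\ \sigma_{\rm eff}^2+D_P\{b+23+4\operatorname{Ent}(p)\}.
$$

*(b) If $p>0$ a.e. and $X,Y$ are dependent, then $\sigma_{\rm eff}^2\ge D_P(x)>0$ for every $x\ge0$. In this case $\widehat\xi_n$ cannot have the expansion (3), even with an $o_P(n^{-1/2})$ remainder.*

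For example, the Gaussian model simulated by Ngou et al. (2026) satisfies the assumptions of Theorems 2 and 4 whenever $0<|\rho|<1$. There the efficient expansion is attainable with every superlinear budget and with no linear one.

### 3.2 The optimal trade-off

Define the minimax excess risk
$$
\mathcal E_n(b,s)=\inf_{\widehat\xi\in\mathcal A_n(b)}\ \sup_{P\in\mathcal H_s}\big[n\,\mathbb E_P\{\widehat\xi-\xi(P)\}^2-\sigma_{\rm eff}^2(P)\big].
$$
Theorem 2 suggests dividing the budget so that $k_Y\approx sk_X$. To show that nothing does better, we use the laws $P_f$ with densities
$$
1+f(u)(1-2v),\qquad \int_0^1f=0,\quad|f|\le\tfrac12 .
$$
They have uniform margins, $G_u(t)=t+f(u)t(1-t)$, and $\xi(P_f)=\|f\|_2^2/5$.

**Theorem 5 (Comparison frontier).** *For $1/4<s\le1$ and every fixed $b\ge2$,*
$$
c\,2^{-2sb/(1+s)}\le\liminf_{n\to\infty}\mathcal E_n(b,s)\le\limsup_{n\to\infty}\mathcal E_n(b,s)\le C\,2^{-2sb/(1+s)}.
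$$

For each $s$, the lower bound comes from shrinking neighbourhoods of a single law, the same for all $b$. For $s=1$ this law is a Farlie–Gumbel–Morgenstern copula, and every $P_\tau$ has a polynomial density. Further smoothness therefore does not improve the order $2^{-b}$.

## 4 Critical regime

As $s\downarrow1/4$, the exponent in Theorem 5 tends to $2/5$. At $s=1/4$ a different obstruction appears. Oscillations at scales near $1/n$ change $\xi$ by order $n^{-1/2}$, and they can be seen only by finding many pairs of very close predictors. By Proposition 3, only $O(bn/\log n)$ predictors can be located that precisely on average.

Let $A$ be a dyadic interval, and let $f_0$ have mean zero, vanish on $A$, and satisfy $|f_0|\le1/4$. Let $M\ge\max(2,1/|A|)$ be a power of two, and now write $m=M^2$. Divide $A$ into cells of length $1/m$. For signs $\zeta_j\in\{-1,1\}$ and $0<\varepsilon\le1/4$, let $f_\zeta$ equal $\varepsilon\zeta_j\sin(2\pi mu)$ on the $j$th cell and $f_0$ outside $A$.

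**Proposition 6 (Hidden oscillations).** *Let $m\le n$ and $b\ge1$. For an estimator in $\mathcal A_n(b)$, let $Q_0$ be the law of its output under $P_{f_0}$. Let $\bar Q$ be the law under $P_{f_\zeta}$, averaged over independent fair signs. Then*
$$
\operatorname{KL}(Q_0\,\|\,\bar Q)\le C\,\frac{\varepsilon^4n^2}{m}\,\frac b{\log m}.
$$

To state the consequence, we recall the regularity condition for BRACE. Let $B_{n,K}$ and $\Delta_{n,K}$ be the averages of $\|G_{U_i}-G_{U_j}\|_2^2$ and $\|G_{U_i}-G_{U_j}\|_\infty^2$ over its within-block pairs. Fewer than $K$ observations are discarded beforehand if $K$ does not divide $n$. The condition is
$$
K_n/n\to0,\qquad\mathbb E\Delta_{n,K_n}\to0,\qquad n\,\mathbb EB_{n,K_n}^2\to0. \tag{5}
$$
If (5) holds with $K_n\to\infty$ and the conditional laws are atomless, then $\sqrt n(\widehat\xi_{B,K_n}-\xi)\Rightarrow N(0,\sigma_{\rm eff}^2)$ (Ngou et al., 2026, Theorem 3).

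**Theorem 7 (Necessity of the sorting cost).**

*(a) For all large $n$ and $1\le b\le\log n$,*
$$
\inf_{\widehat\xi\in\mathcal A_n(b)}\ \sup_{P\in\mathcal H_{1/4}}n\,\mathbb E(\widehat\xi-\xi)^2\ \ge\ c\Big(\frac{\log n}b\Big)^{1/2}.
$$
*BRACE with $K=2$ keeps the supremum bounded using $O(n\log n)$ comparisons.*

*(b) Let $\widehat\xi_n\in\mathcal A_n(b_n)$ with $b_n=o(\log n)$. There is a fixed dependent law, with copula density between $3/4$ and $5/4$, that satisfies (5) for some $K_n\to\infty$ and under which $\sqrt n(\widehat\xi_n-\xi)$ is not tight.*

Thus the order $n\log n$ cannot be reduced under condition (5) alone, even if efficiency is given up.

## 5 Discussion

Over Hölder classes with $s>1/4$, a linear number of comparisons gives the root-$n$ rate, and each further comparison per observation reduces the optimal excess risk geometrically. At $s=1/4$, the root-$n$ rate needs a constant fraction of the cost of sorting.

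The constants in Theorem 5 are not matched, and the logarithmic factors in the pilot were chosen for the proof rather than for practical sample sizes. At $s=1/4$ we have not proved an upper bound matching Theorem 7(a) when $b=o(\log n)$. The lower bounds concern access through comparisons and do not cover procedures that do arithmetic on the observed values.

## Appendix: Proofs

### A.1 Proof of Theorem 2

Write $\mathbb P_N$ for the empirical mean over the $N$ observations in use.

**Lemma 8 (One level).** *Let $P\in\mathcal N_s$. Let $\mathcal I,\mathcal J$ be fixed partitions whose largest cells have lengths $h_X,h_Y$ on the probability scale, and let $\lambda$ be the smallest length in $\mathcal I$. There are a number $\bar\theta$ and a centred function $\bar\phi$, not depending on $N$, such that*
$$
\|\widehat\theta(N;\mathcal I,\mathcal J)-\bar\theta-\mathbb P_N\bar\phi\|_{L_2}\le\frac{C\sqrt{\#\mathcal I}}N+2\{Ne^{-(N-1)\lambda}\}^{1/2},
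$$
$$
|\bar\theta-\theta|\le C(h_X^{2s}+h_Y),\qquad\|\bar\phi-\phi\|_{L_2(P)}\le C(h_X^s+h_Y).
$$

*Proof.* Let $\bar G_u$ be the average of $G_{u'}$ over the cell of $\mathcal I$ containing $u$. Put
$$
e_{u,v}(t)=1(v\le t)-\bar G_u(t),\qquad e_i=e_{U_i,V_i},\qquad\bar\gamma(t)=2\,\mathbb Ee_1(t)^2 .
$$
For a function $g$ on $[0,1]$, let $g^\circ(v)$ be the mean of its values at the two endpoints of the cell of $\mathcal J$ containing $v$.

If $i$ and $j$ share a predictor cell, then $|\bar R_i-\bar R_j|=\sum_k\{(e_i-e_j)^2\}^\circ(V_k)$. When no predictor cell holds exactly one observation, expanding the square gives
$$
\widehat\theta=\frac2{N^2}\sum_{i,k}(e_i^2)^\circ(V_k)-\frac1N\sum_kQ^\circ(V_k), \tag{6}
$$
where
$$
Q(t)=\frac4N\sum_{I:\,N_I\ge2}\frac1{N_I-1}\sum_{i<j\text{ in }I}e_i(t)e_j(t).
$$
The exceptional event has probability at most $Ne^{-(N-1)\lambda}$, and on it the two sides of (6) differ by at most $2$.

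By exchangeability, the last term of (6) has $L_2$ norm at most $\|Q^\circ(V_1)\|_{L_2}$. Pairs containing index $1$ contribute at most $4/N$ to $|Q(t)|$. Condition on $(U_1,V_1)$ and on all predictor cell labels. At either endpoint $t$ of the cell of $V_1$, the other products $e_i(t)e_j(t)$ are centred, uncorrelated and bounded by one. Their contribution therefore has second moment at most $16\,\#\mathcal I/N^2$.

The first term of (6) is a V-statistic with a bounded kernel. By the Hoeffding decomposition it equals $\bar\theta+\mathbb P_N\bar\phi+O_{L_2}(1/N)$, where
$$
\bar\theta=\int_0^1\bar\gamma^\circ,\qquad\bar\phi(u,v)=2\int_0^1(e_{u,v}^2)^\circ+\bar\gamma^\circ(v)-2\bar\theta .
$$
This proves the first bound.

The function $e_{u,v}^2$ has total variation at most $4$. The function $\bar\gamma=2\mathbb E\{\bar G_U(1-\bar G_U)\}$ is $2$-Lipschitz, because $\bar G_U$ is nondecreasing and $\mathbb E\bar G_U(t)=t$. Removing the operation $\circ$ therefore changes $\bar\theta$ and $\bar\phi$ by $O(h_Y)$. Next,
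$$
\rho:=\mathbb E\|G_U-\bar G_U\|_2^2=\sum_I\frac1{2|I|}\iint_{I^2}\|G_u-G_{u'}\|_2^2\,du\,du'\le\int_0^{h_X}L^2x^{2s-1}dx\le Ch_X^{2s},
$$
where we used $|I|\ge|u-u'|$. The difference $\bar\gamma-\gamma=2\mathbb E(G_U-\bar G_U)^2$ lies in $[0,1/2]$ and has integral $2\rho$, so its $L_2$ norm is at most $\sqrt\rho$. Finally, replacing $\bar G_u$ by $G_u$ changes $\int e_{u,v}^2$ by at most $2\|G_u-\bar G_u\|_2$. Comparison with (1) gives the other two bounds. ∎

We now prove the theorem. On the probability scale, each depth-$\Lambda$ cell has a $\operatorname{Beta}(r,mr-r)$ length. By Chernoff bounds, all these lengths lie in $[1/(2m),2/m]$ outside an event of probability at most $Cme^{-cr}$. That event is negligible, because $r\ge\log^2n$ and $|\widehat\xi_{\rm ML}|=O(\log n)$.

Condition on a pilot outside this event. Every depth-$k$ cell then has length in $[2^{-k-1},2^{-k+1}]$. Let $\theta_\ell,\phi_\ell$ be given by Lemma 8 at level $\ell$.

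Since $N_\ell/m\ge c\log^6n$, the exponential remainders in Lemma 8 are negligible. The other remainders sum to at most $C\Lambda^3\sqrt m/n=O(n^{-1/2}/\log n)$. Because $s>1/4$, we also have
$$
|\theta_\Lambda-\theta|\le C(m^{-2s}+m^{-1})=o(n^{-1/2}),\qquad\|\phi_\Lambda-\phi\|_{L_2(P)}=o(1).
$$
Telescoping gives
$$
\widehat\xi_{\rm ML}-\xi=\mathbb P_{N_0}\psi-3\Gamma+o_{L_2}(n^{-1/2}),\qquad
\Gamma=\sum_{\ell=1}^\Lambda(\mathbb P_{N_\ell}-\mathbb P_{N_0})(\phi_\ell-\phi_{\ell-1}).
$$
Each summand of $\Gamma$ is centred and uncorrelated with $\mathbb P_{N_0}\psi$, since its coefficients over observations sum to zero. By Minkowski's inequality and Lemma 8,
$$
\sqrt n\,\|\Gamma\|_{L_2}\le C\sum_{\ell=1}^\Lambda(\ell+1)\{2^{-s(k_X+\ell)}+2^{-(k_Y+\ell)}+m^{-s}\}\le C(2^{-sk_X}+2^{-k_Y})+o(1).
$$
Both claims follow because $N_0/n\to1$. ∎

### A.2 Proof of Proposition 3

*The partition.* Take an input $(u_i,v_i)_{i\le n}$ without ties. Let $I_i$ be the largest dyadic interval that contains $u_i$ but no $u_j$ with which $u_i$ was compared. Define $J_i$ in the same way from the second coordinates, and put $R_i=I_i\times J_i$.

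If $u_i$ and $u_j$ were compared, neither of $I_i,I_j$ contains the other, so they are disjoint. By induction over the queries, every input in $R_1\times\cdots\times R_n$ produces the same queries and answers.

If $I_i\ne(0,1]$, its dyadic parent contains some $u_j$ compared with $u_i$. The parent then contains all of $I_j$, because $I_j$ cannot contain $I_i$. Hence every input in the box produces the same intervals $I_i$, and likewise the same $J_i$. The boxes therefore form a partition.

*One leaf.* Up to a null set, the inputs reaching a given leaf of the decision tree form a product $O_X\times O_Y$. Each factor is an order polytope,
$$
O=\{u\in[0,1]^n:\ u_i\le u_j\text{ whenever }i\prec j\},
$$
for the partial order generated by the answers. Let $\omega>0$ be its volume. Define
$$
y_i=u_i-\max_{j\prec i}u_j,\qquad y_i'=\min_{j\succ i}u_j-u_i,
$$
with an empty maximum equal to $0$ and an empty minimum equal to $1$. The property of the parent gives $2|I_i|\ge\min(y_i,y_i')$.

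Stanley (1986) showed that $u\mapsto y$ is a volume-preserving bijection from $O$ onto the chain polytope
$$
\mathcal C=\Big\{y\ge0:\ \sum_{i\in S}y_i\le1\text{ for every chain }S\Big\}.
$$
Reversing the order shows that the same holds for $u\mapsto y'$.

As in Kahn and Kim (1995), let $a$ maximize $\prod_ia_i$ over $\mathcal C$. First-order optimality gives $\sum_iy_i/a_i\le n$ on $\mathcal C$. Also $\prod_ia_i\le\omega$, because $\prod_i[0,a_i]\subset\mathcal C$. Now
$$
|I_i|^{-1}\le2a_i^{-1}(1\vee a_i/y_i)(1\vee a_i/y_i').
$$
Apply Cauchy–Schwarz, the two bijections, and then the bound $1_{\mathcal C}(y)\le\exp(n-\sum_iy_i/a_i)$. This gives
$$
\begin{aligned}
\int_O\prod_i|I_i|^{-1/4}du
&\le2^{n/4}\prod_ia_i^{-1/4}\int_{\mathcal C}\prod_i(1\vee a_i/y_i)^{1/2}dy\\
&\le2^{n/4}e^n\prod_ia_i^{3/4}\Big\{\int_0^\infty(1\vee x^{-1/2})e^{-x}dx\Big\}^n
\le(2^{5/4}e)^n\omega^{3/4}.
\end{aligned}
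$$
The last step uses that the integral in braces is at most $1+\int_0^1(x^{-1/2}-1)\,dx=2$.

*All leaves.* There are at most $2^T$ leaves, and their volumes sum to one. By Hölder's inequality, the $3/4$ powers of these volumes sum to at most $2^{T/4}$. Put $d=\sum_id(R_i)$. Multiplying the bounds for $O_X$ and $O_Y$, and using $(2^{5/4}e)^2<2^{22/4}$, we obtain
$$
\int_{[0,1]^{2n}}2^{d/4}\le2^{(T+22n)/4}.
$$
Jensen's inequality under the sampling density $p^{\otimes n}$ now yields
$$
\tfrac14\mathbb Ed-n\operatorname{Ent}(p)=\mathbb E\log_2\frac{2^{d/4}}{p^{\otimes n}}\le\frac{T+22n}4 .\qquad∎
$$

### A.3 Proof of Theorem 4

*Part (a).* Put $a_u(t)=\int_{[0,t]}\psi(u,v)\,dG_u(v)$. Under $P_\tau$, the conditional distribution function is
$$
G_u^\tau(t)=\frac{G_u(t)+\tau a_u(t)}{1+\tau a_u(1)},
$$
and
$$
\theta(P_\tau)=2\iint G_u^\tau(t)\{1-G_u^\tau(t)\}\{1+\tau a_u(1)\}\{1+\tau\mathbb E(\psi\mid V=t)\}\,du\,dt .
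$$
This is smooth near $\tau=0$, where its derivative is $\mathbb E(\phi\psi)$. Hence $\xi'(\tau):=d\xi(P_\tau)/d\tau$ tends to $\sigma_{\rm eff}^2$ as $\tau\to0$.

Give the estimator both its seed and the box of Proposition 3. Its output is a function of these. Given the seed and the box, the observations are independent with laws $P_\tau(\cdot\mid R_i)$.

The score of this experiment is the conditional expectation of $\sum_i\psi_\tau(U_i,V_i)$, where $\psi_\tau=\psi/(1+\tau\psi)$. By the law of total variance, its Fisher information is
$$
F_n(\tau)=n\,\mathbb E_\tau\psi_\tau^2-\sum_i\mathbb E_\tau\operatorname{var}_\tau(\psi_\tau\mid R_i). \tag{7}
$$
Define
$$
w_R=\frac1n\sum_i\mathbb E_{\rm seed}\sum_{\text{boxes with }R_i=R}\ \prod_{j\ne i}P_\tau(R_j).
$$
The boxes form a partition, so Fubini's theorem gives $\sum_Rw_R1_R=1$ a.e. Also $w_RP_\tau(R)=n^{-1}\sum_i\mathbb P_\tau(R_i=R)$.

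We have $dP_\tau/dP=1+O(\tau)$ and $\psi_\tau=\psi+O(\tau)$ uniformly, and $\operatorname{Ent}\{(1+\tau\psi)p\}\to\operatorname{Ent}(p)$. By Proposition 3, the weights therefore satisfy (4) with $x=b+23+4\operatorname{Ent}(p)$, for all small $|\tau|$ and all $n$. With $D=D_P(x)$, (7) gives
$$
F_n(\tau)\le n\{\sigma_{\rm eff}^2-D+O(|\tau|)\}.
$$

Let $\mu$ be the prior with density $\tau_n^{-1}\cos^2\{\pi\tau/(2\tau_n)\}$ on $[-\tau_n,\tau_n]$. The van Trees inequality (Gill and Levit, 1995) states that
$$
\int\mathbb E_\tau\{\widehat\xi_n-\xi(P_\tau)\}^2d\mu\ge\frac{(\int\xi'\,d\mu)^2}{\int F_n\,d\mu+\pi^2/\tau_n^2}.
$$
After multiplication by $n$, the right side has lower limit at least $\sigma_{\rm eff}^4/(\sigma_{\rm eff}^2-D)\ge\sigma_{\rm eff}^2+D$.

*Part (b).* Giving weight one to the whole square shows that $D_P(x)\le\sigma_{\rm eff}^2$.

Suppose that $D_P(x)=0$. Let $\Omega$ be the union of the dyadic rectangles on which $\psi$ is a.e. constant. There are finitely many rectangles of depth at most $k$, so their nonzero conditional variances are bounded below by some $v_k>0$. Any weights satisfying (4) obey
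$$
P(\Omega^c)\le\frac xk+\frac1{v_k}\sum_Rw_RP(R)\operatorname{var}_P(\psi\mid R).
$$
Taking the infimum and letting $k\to\infty$ gives $P(\Omega^c)=0$. Since $p>0$ a.e., $\Omega$ has full Lebesgue measure.

The function $\phi$ is Lipschitz in $v$, so (1) now gives
$$
0=\partial_v\phi(u,v)=4G_u(v)-2+\gamma'(v)\quad\text{a.e.}
$$
Thus $G_u$ does not depend on $u$, which contradicts dependence. Hence $D_P(x)>0$.

Finally, let $S_n=n^{-1/2}\sum_i\psi(U_i,V_i)$. The argument of part (a) at $\tau=0$ shows that $\mathbb E\operatorname{var}(S_n\mid\text{seed, box})\ge D>0$.

Suppose that $\sqrt n(\widehat\xi_n-\xi)=S_n+o_P(1)$, and clip the left side to $[-a,a]$. The result is a function of the seed and the box. Since $\mathbb ES_n^4$ is bounded, its mean squared distance from $S_n$ is at most $C/a^2+o(1)$. For large $a$ this is a contradiction. ∎

### A.4 Proof of Theorem 5

The upper bound is Theorem 2 with $k_X=\lfloor(b-2)/(1+s)\rfloor$ and $k_Y=\lfloor s(b-2)/(1+s)\rfloor$.

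For the lower bound, let $W(u)=u$ if $s=1$. If $s<1$, take the Takagi–Landsberg function
$$
W(u)=\sum_{k\ge0}2^{-ks}\operatorname{dist}(2^ku,\mathbb Z).
$$
It is $s$-Hölder, because $\sum_k2^{-ks}\min(1,2^kh)\le Ch^s$. At the midpoint of a dyadic interval $I$, it exceeds the mean of its endpoint values by $|I|^s/2$. In both cases, $W$ has oscillation at least $|I|^s/2$ on every dyadic $I$.

Let $f$ be a positive multiple of $W-\int W$, small enough that $|f|\le1/2$ and that $P=P_f$ satisfies the Hölder bound with constant $L/2$. Substitution in (1) gives
$$
\psi(u,v)=f(u)q(v)-\tfrac15f(u)^2+6\|f\|_2^2\,v^2(1-v)^2+\text{constant},
$$
where $q(v)=1-6v^2+4v^3$. We bound the variance of $\psi$ along each side of a dyadic rectangle $R=I\times J$, under the uniform law.

*Along $I$.* Fix $v$, and put $g(u,v)=f(u)-\frac52q(v)$. As a function of $u$, $\psi$ equals $-g^2/5$ plus a constant. Let $g_*=\sup_{u\in I}|g(u,v)|$.

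By continuity, the oscillation of $|g|$ on $I$ is at least half that of $g$. Hence $g^2$ has oscillation at least $cg_*|I|^s$. It is also $s$-Hölder on $I$ with constant $Cg_*$. It therefore stays within a third of its oscillation of its maximum on a subinterval of length at least $c|I|$, and likewise for its minimum. Thus
$$
\operatorname{var}_I\psi(\cdot,v)\ge c|I|^{2s}\sup_{u\in I}g(u,v)^2 .
$$

*Along $J$.* For fixed $u$, $\psi$ is a quartic in $v$. Rescaling $J$, and using the equivalence of norms on quartics modulo constants, gives
$$
\operatorname{var}_J\psi(u,\cdot)\ge c|J|^2\sup_{v\in J}\{\partial_v\psi(u,v)\}^2 .
$$

*Combining the sides.* Put $H=\min\{g^2,(\partial_v\psi)^2\}$ and $\kappa=2s/(1+s)$. The density of $P$ lies in $[1/2,3/2]$, and $|I|^{2s}+|J|^2\ge(|I||J|)^\kappa$ by the weighted arithmetic–geometric mean inequality. Therefore
$$
P(R)\operatorname{var}_P(\psi\mid R)=\min_a\int_R(\psi-a)^2dP\ge c\int_R2^{-\kappa d(R)}H\,dP .
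$$
Both $g$ and $\partial_v\psi$ are bounded cubics in $v$ whose leading coefficients are nonzero and free of $u$. Factoring them shows that $\mathbb E\log_2H$ is finite. For weights satisfying (4), apply Jensen's inequality to the probability measure $w_R1_R(u,v)\,dP(u,v)$ on rectangles and points. This gives
$$
D_P(x)\ge c\,2^{\mathbb E\log_2H}\,2^{-\kappa x}.
$$

It remains to check the submodel. The function $p\psi$ is bounded and $s$-Hölder in $u$, uniformly in $v$. So $G_u^\tau$ is $s$-Hölder with constant $L/2+O(|\tau|)$, and the predictor density under $P_\tau$ is $1+O(\tau)$. It follows that $P_\tau\in\mathcal H_s$ for small $|\tau|$. The densities converge uniformly as $\tau\to0$, so (1) gives $\sigma_{\rm eff}^2(P_\tau)\to\sigma_{\rm eff}^2(P)$.

Since $\operatorname{Ent}(p)\le1$, Theorem 4 yields $\liminf_n\mathcal E_n(b,s)\ge D_P(b+27)\ge c\,2^{-\kappa b}$. ∎

### A.5 Proof of Proposition 6

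*A more informative experiment.* Call the dyadic subintervals of $A$ of length $1/M$ *coarse cells*. Each contains $M$ of the *fine cells* of length $1/m$. Let $\mathcal F_0$ consist of the seed, all $V_i$, all $U_i$ outside $A$, and the coarse cell of each $U_i$ in $A$. The sine integrates to zero on every fine cell, so $\mathcal F_0$ has the same law under $P_{f_0}$ and under every $P_{f_\zeta}$.

Reveal $\mathcal F_0$ and run the estimator. Whenever it compares two predictors in the same coarse cell, *open* them one at a time by revealing their exact values, unless they are already open. This history determines all the answers, so it suffices to bound the divergence between its two laws.

An opened index has $|I_i|<1/M$ in the construction of Section A.2. Let $N_B$ be the number of openings in coarse cell $B$, and let $\mathbb E_0$ denote expectation under $P_{f_0}$. Proposition 3 gives
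$$
\mathbb E_0\sum_BN_B\le\frac{(b+26)n}{\log_2M}. \tag{8}
$$

*One opening.* Put $\eta_i=\operatorname{artanh}\{\varepsilon\sin(2\pi mU_i)(1-2V_i)\}$, so that $|\eta_i|\le2\varepsilon$. Let $S_j$ be the current sum of the $\eta_i$ over opened indices in fine cell $j$. Under the mixture, the likelihood of the history is proportional in $\zeta$ to $\prod_j\exp(\zeta_jS_j)$. The posterior mean of $\zeta_j$ is therefore $\tanh S_j$.

Under $P_{f_0}$, the next opened value $U_i$ is uniform on its coarse cell $B$, given the history. Under the mixture, its density relative to that uniform law is $1+x(u)$, where on fine cell $j$,
$$
x(u)=\varepsilon\tanh(S_j)\sin(2\pi mu)(1-2V_i).
$$
The function $x$ has mean zero, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/4$. This opening therefore contributes at most $\varepsilon^2M^{-1}\sum_{j\text{ in }B}S_j^2$ to the divergence.

Let $W_{B,k}$ be the value of $\sum_{j\text{ in }B}S_j^2$ after $\min(k,N_B)$ openings in $B$. The chain rule gives
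$$
\operatorname{KL}(Q_0\,\|\,\bar Q)\le\frac{\varepsilon^2}M\,\mathbb E_0\sum_B\sum_{k<N_B}W_{B,k}. \tag{9}
$$

*Summing over openings.* Let $n_B$ be the number of predictors in $B$, which is determined by $\mathcal F_0$. Opening $i$ in fine cell $j$ adds $\eta_i^2+2\eta_iS_j$ to $W_{B,k}$. Let $Z_{B,k}$ be the accumulated sum of the cross terms $2\eta_iS_j$. Then $W_{B,k}\le4\varepsilon^2n_B+Z_{B,k}$.

Under $P_{f_0}$ and given the history, the fine cell of the opened value is uniform, and $\eta_i$ is symmetric given that cell. So $Z_{B,k}$ is a martingale in $k$, and its next increment has conditional variance at most $16\varepsilon^2W_{B,k}/M$. For $k\le n_B$, it follows that
$$
\mathbb E_0(W_{B,k}\mid\mathcal F_0)\le4\varepsilon^2n_B,\qquad\mathbb E_0(Z_{B,k}^2\mid\mathcal F_0)\le64\varepsilon^4n_B^2/M .
$$
Since $\sum_{k<N_B}Z_{B,k}\le\sum_{k<n_B}|Z_{B,k}|$, the right side of (9) is at most
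$$
\frac{\varepsilon^4}M\,\mathbb E_0\sum_B\big(4n_BN_B+8n_B^2M^{-1/2}\big).
$$

Now $n_BN_B\le(n/M)N_B+n_B|n_B-n/M|$. The count $n_B$ is binomial with mean $n/M\ge M$, so
$$
\mathbb E_0n_B^2\le2(n/M)^2,\qquad\mathbb E_0\{n_B|n_B-n/M|\}\le2(n/M)^2M^{-1/2}.
$$
There are at most $M$ coarse cells. Hence
$$
\operatorname{KL}(Q_0\,\|\,\bar Q)\le C\frac{\varepsilon^4n}{M^2}\Big(\mathbb E_0\sum_BN_B+\frac n{\sqrt M}\Big),
$$
and (8) completes the proof. ∎

### A.6 Proof of Theorem 7

Let $1\le b\le\log n$. Take $m$ to be the largest power of four not exceeding $n(b/\log n)^{1/2}$, and put $\varepsilon=\delta m^{-1/4}$. For fixed $A$ and large $n$, Proposition 6 bounds the divergence by $C\delta^4$. By Pinsker's inequality, there is an absolute constant $\delta_0\in(0,1/4]$ such that $Q_0$ and $\bar Q$ are within $1/2$ in total variation whenever $\delta\le\delta_0$.

For every $\zeta$ we have $\xi(P_{f_\zeta})-\xi(P_{f_0})=|A|\varepsilon^2/10$. Threshold the estimator at the midpoint of these two values. The two error probabilities sum to at least $1/2$, so some $f$ among $f_0$ and the $f_\zeta$ satisfies
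$$
\mathbb P_f\Big\{\sqrt n\,|\widehat\xi-\xi(P_f)|\ge\frac{|A|\delta^2}{20}\Big(\frac{\log n}b\Big)^{1/4}\Big\}\ge\frac14. \tag{10}
$$
The perturbation $f_\zeta-f_0$ vanishes at the cell boundaries. Its modulus of continuity at distance $h$ is therefore at most
$$
\varepsilon\min(2,2\pi mh)\le2\pi\delta h^{1/4}. \tag{11}
$$

*Part (a).* Take $A=(0,1]$, $f_0=0$ and $\delta=\min\{\delta_0,L/(2\pi)\}$. By (11), all the laws involved lie in $\mathcal H_{1/4}$, and (10) gives the lower bound.

For the upper bound, we may take $n$ even. BRACE with $K=2$ estimates $\theta$ by averaging absolute rank differences, divided by $n+1$, over $n/2$ disjoint adjacent pairs. By the Dvoretzky–Kiefer–Wolfowitz inequality, replacing the normalized ranks by the $V_i$ costs $O_{L_2}(n^{-1/2})$. Given the predictors, the resulting terms are bounded and independent. Their average has conditional mean
$$
\frac2n\sum_{i=1}^n\int_0^1G_{U_i}(1-G_{U_i})\,dt+B_{n,2}.
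$$
The first term is $\theta+O_{L_2}(n^{-1/2})$. The within-pair spacings sum to at most one, so concavity gives $B_{n,2}\le L^2(2/n)^{1/2}$. The risk is thus $O(1/n)$ uniformly over $\mathcal H_{1/4}$.

*Part (b).* We may assume that $b_n\ge1$. Start from $f^{(0)}(u)=\frac14\sin(4\pi u)1(u>1/2)$ and $n_0=1$. At stage $k\ge1$, use
$$
A=(2^{-k-1},2^{-k}],\qquad\delta=\delta_k=2^{-k}\delta_0,\qquad f_0=f^{(k-1)}.
$$
Choose $n_k>n_{k-1}$ so large that (10) holds with a threshold of at least $k$, and that the corresponding amplitude satisfies $\varepsilon_k\le2^{-k}/(8n_{k-1})$. This is possible because $b_n=o(\log n)$. Let $m_k$ be the corresponding value of $m$, and let $f^{(k)}$ be the function supplied by (10).

The perturbations have disjoint supports. So $f^{(k)}$ converges uniformly to a nonzero function $f$ with mean zero and $|f|\le1/4$, and $\|f-f^{(k)}\|_\infty\le1/(8n_k)$. Samples of size $n_k$ from $P_f$ and $P_{f^{(k)}}$ are then within $1/8$ in total variation, and the two values of $\xi$ differ by at most $1/n_k$. Hence, for every $k$,
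$$
\mathbb P_f\{\sqrt{n_k}\,|\widehat\xi_{n_k}-\xi(P_f)|\ge k-1\}\ge1/8,
$$
which rules out tightness.

It remains to verify (5). The modulus of continuity of $f$ is at most
$$
\omega(h)=\pi h+\sum_k\varepsilon_k\min(2,2\pi m_kh).
$$
Each term is $O(h)$ as $h\to0$, and $\sum_k\delta_k<\infty$. By (11) and dominated convergence, $\omega(h)=o(h^{1/4})$. So for every $\alpha>0$ there is $C_\alpha$ with $\omega(h)^4\le\alpha h+C_\alpha h^2$ on $[0,1]$.

The span $S$ of a block of $K$ consecutive uniform order statistics satisfies $\mathbb ES\le K/n$ and $\mathbb ES^2\le K^2/n^2$. By Jensen's inequality,
$$
n\,\mathbb EB_{n,K}^2\le n\,\mathbb E\Delta_{n,K}^2\le n\,\mathbb E\omega(S)^4\le\alpha K+C_\alpha K^2/n .
$$
Since $\alpha$ is arbitrary, $n\,\mathbb E\Delta_{n,K}^2\to0$ for every fixed $K$. A diagonal argument gives $K_n\to\infty$ with $K_n/n\to0$ along which the same holds. This proves (5). ∎
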